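# A short proof of the cubic convergence of a two-step Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amini and Rostami [3] showed that their adaptive two-step Levenberg–Marquardt method converges cubically near a solution at which the Jacobian is locally Lipschitz and a local error bound holds. Their proof uses singular value decompositions, matrix perturbation theory, a constant rank theorem and several lemmas of Fan. We give a self-contained proof that needs none of these tools. It consists of one gradient inequality and one lemma about a single step, applied twice. The line search and the trust region update are treated in full. We do not presuppose that the iterates approach the solution set: it is enough that one iterate be sufficiently close to the given solution.

*Keywords:* Nonlinear equations, Levenberg–Marquardt method, Local error bound, Cubic convergence.

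## 1. Introduction

This paper concerns the iterative solution of

$$F(x)=0, \tag{1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is continuously differentiable with Jacobian $J(x)$. We write $X^*$ for the solution set, $F_k=F(x_k)$ and $J_k=J(x_k)$. Norms are Euclidean. The Levenberg–Marquardt (LM) step $d_k$ with parameter $\lambda_k>0$ is defined by

$$(J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k. \tag{2}$$

Yamashita and Fukushima [10] proved quadratic convergence for $\lambda_k=\|F_k\|^2$ under a local error bound, a condition that allows singular Jacobians and nonisolated solutions. Fan and Yuan [8] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$. Fan [5] reached order three by taking a second step from $y_k=x_k+d_k$ with the same matrix,

$$(J_k^TJ_k+\lambda_kI)\hat d_k=-J_k^TF(y_k). \tag{3}$$

Fan later treated several such steps [6] and added a line search along $\hat d_k$ [7]. Amini and Rostami [3] made the exponent $\delta$ adaptive. Their main result, Theorem 4.5, states that the order is still three.

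The proof in [3] follows the scheme of [5, 7], which is the only route to this result that we know of. It starts from the theorem of Behling and Iusem [4] that the Jacobian has locally constant rank on $X^*$. It then splits the singular value decomposition of $J_k$ into three blocks, controls them by perturbation theory, and estimates six projections of $F_k$ and $F(y_k)$. Further lemmas bound the steps and the trust region parameter.

Our proof treats (2) and (3) as one operation performed at two points. For every $z$ within distance $O(\|F_k\|)$ of $x_k$, the error bound gives

$$\|F(z)\|=O(\|J_k^TF(z)\|),$$

with the Jacobian frozen at $x_k$. At the end point of either step, the right side can be read off from the linear system. It follows that each step multiplies the residual by $O(\lambda_k+\|F_k\|)$. Since $\lambda_k$ turns out to be $O(\|F_k\|)$, two steps give order three.

Several ingredients are known. For the one-step method, the use of an error bound for the gradient goes back to Fischer [9]. The argument closest to ours is that of Ahookhosh, Aragón Artacho, Fleming and Vuong [2, Proposition 4], who estimate $J_{k+1}^TF_{k+1}$ without a matrix decomposition. Comparing the LM step with the vector to a nearest solution is due to [10], and comparing it with a shortened copy of that vector is taken from Fan's analysis of the acceptance test [5, 7]. The final telescoping argument is familiar from convergence proofs of Łojasiewicz type [1]. What we add is to freeze the Jacobian in the gradient bound and to measure all errors against the residual at the start of the current step. One lemma then covers both steps, the line search and the acceptance test.

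Section 2 recalls the algorithm, and Section 3 proves the theorem. The global stationarity result and the experiments of [3] are neither used nor revisited.

## 2. The algorithm

The trial step is $s_k=d_k+\alpha_k\hat d_k$, where

$$\alpha_k=\min\{\tilde\alpha_k,\hat\alpha\},\qquad \tilde\alpha_k=1+\frac{\lambda_k\|\hat d_k\|^2}{\|J_k\hat d_k\|^2}, \tag{4}$$

and $\hat\alpha>1$ is fixed. If $J_k\hat d_k=0$, then (3) forces $\hat d_k=0$, and we put $\alpha_k=1$. The step is judged by the ratio $r_k=Ared_k/Pred_k$, where

$$Ared_k=\big(\|F_k\|^2-\|F(y_k)\|^2\big)+\big(\|F(y_k)\|^2-\|F(x_k+s_k)\|^2\big), \tag{5}$$

$$Pred_k=\big(\|F_k\|^2-\|F_k+J_kd_k\|^2\big)+\big(\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2\big). \tag{6}$$

**Algorithm 2.1** (Amini and Rostami [3])

*Input:* $x_1\in\mathbf R^n$, $\mu_1>m>0$, $0<p_0\le p_1\le p_2<1$ and $\hat\alpha>1$. For $k=1,2,\dots$:

*Step 1.* Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_k\|F_k\|^{\delta_k}$, where

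$$\delta_k=\begin{cases}1/\|F_k\|&\text{if }\|F_k\|\ge1,\\ 1+1/k&\text{if }\|F_k\|<1.\end{cases}$$

*Step 2.* Obtain $s_k$ and $r_k$ from (2)–(6).

*Step 3.* Put $x_{k+1}=x_k+s_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ if not.

*Step 4.* Put

$$\mu_{k+1}=\begin{cases}4\mu_k&\text{if }r_k<p_1,\\ \mu_k&\text{if }p_1\le r_k\le p_2,\\ \max\{\mu_k/4,m\}&\text{if }r_k>p_2.\end{cases}$$

We count from $k=1$ so that $\delta_k$ is always defined. The stopping tolerance is zero, as an asymptotic statement requires. Note that $\mu_k\ge m$ for all $k$.

**Remark 2.1.** By (3), $-F(y_k)^TJ_k\hat d_k=\|J_k\hat d_k\|^2+\lambda_k\|\hat d_k\|^2$. So, when $\hat d_k\neq0$, the convex quadratic $\alpha\mapsto\|F(y_k)+\alpha J_k\hat d_k\|^2$ is minimized at $\tilde\alpha_k$, and $1\le\alpha_k\le\tilde\alpha_k$. In all cases, therefore,

$$1\le\alpha_k\le\hat\alpha,\qquad \|F(y_k)+\alpha_kJ_k\hat d_k\|\le\|F(y_k)+J_k\hat d_k\|. \tag{7}$$

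Nothing else about the line search will be needed.

## 3. Local convergence rate of Algorithm 2.1

Let $N(x^*,b)$ be the closed ball with center $x^*$ and radius $b$. The conditions on $F$ are those of [3, Assumption 4.1].

**Assumption 3.1.** There are $x^*\in X^*$ and $b,c,L>0$ such that, for all $x,y\in N(x^*,b)$,

(a) $\|F(y)-F(x)\|\le L\|y-x\|$ and $\|J(y)-J(x)\|\le L\|y-x\|$;

(b) $c\,\operatorname{dist}(x,X^*)\le\|F(x)\|$ (the local error bound).

For the two lemmas, fix an iterate $x_k\in N(x^*,\eta)$ with $F_k\ne0$, where $0<\eta<\min\{b/2,1/L\}$. Abbreviate $J=J_k$, $\lambda=\lambda_k$ and $\rho=\|F_k\|$. Then

$$\|J\|\le L,\qquad \rho\le L\eta<1,\qquad m\rho^2\le\lambda\le\mu_k\rho. \tag{8}$$

The notation $a=O(t)$ means $\|a\|\le Ct$. Constants depend only on $L,c,m,\hat\alpha$ and, under a hypothesis $z=x_k+O(\rho)$, on the constant in that hypothesis. We shrink $\eta$ finitely many times, according to these constants, $b$ and $p_2$. In particular, *neither the constants nor $\eta$ depend on $k$ or $\mu_k$.*

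Let $z$ and $z'$ be points of the form $x_k+O(\rho)$. For small $\eta$ the segment between them lies in $N(x^*,b)$, and the Jacobian on it is $J+O(\rho)$. Integrating along the segment gives

$$F(z')=F(z)+J(z'-z)+O(\rho\|z'-z\|). \tag{9}$$

Let $z+u$ be a solution nearest to $z$. The error bound gives $c\|u\|\le\|F(z)\|=O(\rho)$, so (9) applies with $z'=z+u$. Thus, for small $\eta$,

$$c\|u\|\le\|F(z)\|,\qquad F(z)+Ju=O(\rho\|u\|),\qquad \|F(z)+Ju\|\le\tfrac12\|F(z)\|. \tag{10}$$

The first lemma transfers the error bound to the gradient formed with the frozen Jacobian.

**Lemma 3.1.** *Under Assumption 3.1, if $z=x_k+O(\rho)$ and $\eta$ is small enough, then*

$$\|F(z)\|\le\frac2c\,\|J^TF(z)\|.$$

*Proof.* By (10) and the Cauchy–Schwarz inequality,

$$\|F(z)\|^2=F(z)^T\big(F(z)+Ju\big)-u^TJ^TF(z)\le\tfrac12\|F(z)\|^2+\tfrac1c\|F(z)\|\,\|J^TF(z)\|.\qquad\square$$

The second lemma describes one step taken from any such point $z$.

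**Lemma 3.2.** *Under Assumption 3.1, let $z=x_k+O(\rho)$ and $1\le\alpha\le\hat\alpha$. Put*

$$f=F(z),\qquad d=-(J^TJ+\lambda I)^{-1}J^Tf,\qquad w=f+\alpha Jd,\qquad f_+=F(z+\alpha d),$$

*and suppose that $\|w\|\le\|f+Jd\|$. If $\eta$ is small enough, then for a constant $C>0$,*

(a) $\|d\|\le C(\|f\|-\|w\|)$ *and* $\|d\|\le C(\|f\|-\|f_+\|)$;

(b) $\|f\|^2-\|f_+\|^2=(1+O(\rho))\,(\|f\|^2-\|w\|^2)$;

(c) $\|f_+\|\le C(\lambda+\rho)\|f\|$.

*Proof.* If $f=0$, then $d=0$ and the claims are trivial. Otherwise the vector $u$ in (10) is nonzero. The step $d$ minimizes $q(v)=\|f+Jv\|^2+\lambda\|v\|^2$, so

$$\lambda\|d\|^2\le q(d)\le q(u)=(\lambda+O(\rho^2))\|u\|^2.$$

Since $\lambda\ge m\rho^2$, we get $\|d\|\le K\|u\|$ for a constant $K\ge1$. Hence $d=O(\|f\|)=O(\rho)$, and (9) gives

$$f_+=w+O(\rho\|d\|),\qquad F(z+d)=f+Jd+O(\rho\|d\|). \tag{11}$$

Put $t=\|d\|/(K\|u\|)\in[0,1]$. From $q(d)\le q(tu)$ and $\|tu\|\le\|d\|$ we obtain $\|f+Jd\|\le\|f+tJu\|$. Therefore, by (10),

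$$\|w\|\le(1-t)\|f\|+t\|f+Ju\|\le\|f\|-\frac t2\|f\|\le\|f\|-\frac{c}{2K}\|d\|.$$

This is the first half of (a). Together with (11) it shows that $\|f_+\|-\|w\|=O\big(\rho(\|f\|-\|w\|)\big)$, and so

$$\|f\|\pm\|f_+\|=(1+O(\rho))\,(\|f\|\pm\|w\|)$$

for both signs. The minus sign gives the second half of (a). The product of the two relations is (b).

Finally, $J^T(f+Jd)=-\lambda d$, so (11) gives $J^TF(z+d)=O((\lambda+\rho)\|d\|)$. By Lemma 3.1 at $z+d$, also $F(z+d)=O((\lambda+\rho)\|d\|)$. Using (11) and $\|w\|\le\|f+Jd\|$, we conclude that

$$\|f_+\|\le\|F(z+d)\|+O(\rho\|d\|)=O((\lambda+\rho)\|d\|).$$

As $d=O(\|f\|)$, this proves (c). $\square$

Applying Lemma 3.2 to both steps yields the theorem.

**Theorem 3.3.** *Let Assumption 3.1 hold. There is $\eta_0>0$, independent of $x_1$ and $\mu_1$, with the following property. If some iterate of Algorithm 2.1 lies in $N(x^*,\eta_0)$, then either the algorithm stops at a solution of (1), or $\{x_k\}$ converges to a solution $x_\infty$ and*

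$$\|x_{k+1}-x_\infty\|\le M\|x_k-x_\infty\|^3$$

*for some $M$ and all large $k$.*

*The same conclusion holds if $\{x_k\}$ accumulates at any solution in the interior of $N(x^*,b)$. In particular, it holds if $\operatorname{dist}(x_k,X^*)\to0$ and $x_k\in N(x^*,b/2)$ for all large $k$.*

*Proof.* Write $\rho_k=\|F_k\|$, and let $x_k\in N(x^*,\eta)$. By Lemma 3.1, the algorithm can stop at $x_k$ only if $F_k=0$. Suppose that it does not stop, so that $d_k\ne0$.

Apply Lemma 3.2 with $(z,\alpha)=(x_k,1)$. Part (a) gives $y_k=x_k+O(\rho_k)$, so by (7) the lemma also applies with $(z,\alpha)=(y_k,\alpha_k)$. By (a), the first bracket in (6) is positive and the second is nonnegative. By (b), each bracket in (5) is $1+O(\rho_k)$ times the corresponding bracket in (6). Hence $r_k=1+O(\rho_k)>p_2$ for small $\eta$. The step is therefore accepted, and $\mu_{k+1}\le\mu_k$. Adding the two instances of (a) and composing the two instances of (c), we find a constant $C_1$ with

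$$\|x_{k+1}-x_k\|\le\|d_k\|+\hat\alpha\|\hat d_k\|\le C_1(\rho_k-\rho_{k+1}), \tag{12}$$

$$\rho_{k+1}\le C_1(\lambda_k+\rho_k)^2\rho_k. \tag{13}$$

Now put $\eta_0=\eta/(1+C_1L)$, and let $x_j\in N(x^*,\eta_0)$. If $x_j,\dots,x_k\in N(x^*,\eta)$ and $x_{k+1}$ is generated, then summing (12) gives

$$\|x_{k+1}-x^*\|\le\|x_j-x^*\|+C_1\rho_j\le(1+C_1L)\eta_0=\eta.$$

By induction, all iterates from $x_j$ on lie in $N(x^*,\eta)$. A finite sequence therefore ends at a solution.

If the sequence is infinite, (12) shows that $d_k\to0$ and that $x_k$ converges to a point $x_\infty$, with $\|x_k-x_\infty\|\le C_1\rho_k$ for $k\ge j$. For these $k$ we also have $\lambda_k\le\mu_j\rho_k\le\mu_j$ by (8). Lemma 3.1 and (2) give

$$\rho_k\le\tfrac2c\|J_k^TF_k\|\le\tfrac2c(L^2+\mu_j)\|d_k\|\to0.$$

Thus $F(x_\infty)=0$ and $\rho_k\le L\|x_k-x_\infty\|$. By (13), for all $k\ge j$,

$$\|x_{k+1}-x_\infty\|\le C_1\rho_{k+1}\le C_1^2(1+\mu_j)^2\rho_k^3\le C_1^2(1+\mu_j)^2L^3\,\|x_k-x_\infty\|^3.$$

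For the remaining assertions, note that Assumption 3.1 holds, with a smaller radius, at every solution interior to $N(x^*,b)$. If such a solution is an accumulation point, we apply the first part with it in place of $x^*$. Under the last hypothesis of the theorem, compactness supplies an accumulation point in $X^*\cap N(x^*,b/2)$. $\square$

**Remark 3.1.** The last case of Theorem 3.3 is Theorem 4.5 of [3]. The location of the iterates is not repeated in that statement, but Lemmas 4.1–4.3 of [3] assume $x_k\in N(x^*,b/2)$, and convergence to $X^*$ is used to obtain formula (39) there.

Some hypothesis of this kind is necessary. The function $F(x)=x/(1+x^2)$ satisfies Assumption 3.1 at its only zero $x^*=0$. Since $F>0>F'$ on $(1,\infty)$, a start $x_1>1$ gives $d_k,\hat d_k>0$ at every iteration, and so $x_k\ge x_1$ for all $k$.

**Remark 3.2.** In [3] the rate is expressed through $\operatorname{dist}(x_k,X^*)$ and $\|s_k\|$. Both forms follow from the bound $\rho_{k+1}\le C_1(1+\mu_j)^2\rho_k^3$, because for $k\ge j$

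$$\rho_k/L\le\operatorname{dist}(x_k,X^*)\le\rho_k/c,\qquad (\rho_k-\rho_{k+1})/L\le\|s_k\|\le C_1\rho_k.$$

**Remark 3.3.** The lemmas require of $\lambda$ only that $\lambda\ge m\rho^2$. Under the hypotheses of Theorem 3.3, the same proof therefore gives the order $\min\{1+2\delta,3\}$ of [7] for a fixed exponent $\delta\in(0,2]$: one inserts $\lambda_k\le\mu_j\rho_k^\delta$ in (13). The choice $\alpha_k=1$ of [5] satisfies (7) and is covered as well.
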